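# The Width Needed for Landscape Connectivity in Deep Networks: A Tower in the Worst Case, a Polynomial for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a deep network must be for its low-loss parameters to be joined by low-loss paths. Consider sigmoidal networks with $L\ge2$ hidden layers of width $N$ and bounded spectral norms. We prove that any two of them are connected by a piecewise linear path whose loss barrier vanishes as $N\to\infty$, uniformly in the input dimension, the data distribution and the sample size. Nothing is assumed about training. The barrier is at most an inverse power of the $(L-1)$-fold iterated logarithm of $N$, and for the clipped ReLU we prove a lower bound of the same form against all continuous paths. A width given by a tower of exactly $L-1$ exponentials is thus sufficient and, in the worst case, necessary. We then show that Gaussian initialization reduces the tower to a polynomial. In particular, when all layers are trained by SGD with weight decay in the feature-learning scaling, two runs are connected with a barrier that is polynomially small in $N$, dimension-free and uniform in time.

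## 1 Introduction

Independent runs of stochastic gradient descent (SGD) on a wide network end at distant points of parameter space. Experiments show that these points can be joined by a path along which the loss hardly rises (Garipov et al., 2018; Draxler et al., 2018). Shevchenko and Mondelli (2020) attribute this to the joint effect of *(i)* over-parameterization and *(ii)* SGD, and they prove it by showing that trained networks are stable under dropout.

For deep networks, their theorem concerns a fixed training horizon, frozen first and last layers, and hidden weights of order $1/N$. In practice the hidden weights have order $1/\sqrt N$. At that scale, dropping half of a layer and doubling the rest changes the next pre-activations by an amount of order one, so the dropout argument breaks down. Two questions remain. Does width alone connect the landscape of deep networks at this scale? If so, what does SGD contribute?

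We answer both. Write $\log^{(j)}$ and $\exp^{(j)}$ for the $j$-fold iterates of $\log$ and $\exp$.

**Arbitrary networks.** Any two networks with bounded spectral norms are connected by 9 line segments, with a barrier of order at most $(\log^{(L-1)}N)^{-1/20}$ (Theorem 1). Conversely, there are two such networks between which every continuous path has a barrier of order at least $(\log^{(L-1)}N)^{-7}$ (Theorem 2). The width that guarantees barrier $\varepsilon$ is therefore
$$N=\exp^{(L-1)}\big(\varepsilon^{-\Theta(1)}\big).$$
*Width alone connects the landscape, and each additional hidden layer costs one more exponential.*

**SGD solutions.** For networks at bounded distance from a multiple of a Gaussian initialization, the barrier has order at most $N^{-1/(16L+6)}$ (Theorem 3). This holds for every Lipschitz activation, including the ReLU. For bounded activations and SGD with weight decay, it covers *all iterates of two runs at once*, with every layer trained.

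**Organization of the paper.** Section 2 discusses earlier work. Section 3 treats arbitrary networks, Section 4 treats SGD solutions, and Section 5 lists limitations and open problems. The proofs are in the appendices.

**Notation.** For vectors of any length, $\langle u,v\rangle_N=u\cdot v/N$ and $\|v\|_N=\|v\|_2/\sqrt N$. For a vector-valued function of the input $x$, we set $\|v\|_{\mathbb P}=(\mathbb E\|v(x)\|_N^2)^{1/2}$. For a scalar function, $\|\cdot\|_{\mathbb P}$ is the usual $L^2$ norm. Scalars are added to vectors entrywise. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

## 2 Related Work

Freeman and Bruna (2017) prove asymptotic connectivity of two-layer ReLU networks, at a rate that deteriorates with the dimension. Further results on shallow networks are given by Venturi et al. (2019), Baturin (2026) and Zhang et al. (2026). Glasgow and Bruna (2026) obtain time-uniform mean-field estimates for shallow networks under a convergence assumption.

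For deep networks, Nguyen (2021) connects sublevel sets when the width exceeds the sample size. Kuditipudi et al. (2019) derive connectivity from dropout or noise stability, and Nguyen, Bréchet and Mondelli (2021) derive it from the existence of good narrow subnetworks. Our path is a variant of theirs. What is new is that we prove the required narrow networks exist, from a norm bound alone. Entezari et al. (2022) conjecture connectivity by straight lines after permuting neurons. Ferbach et al. (2024) prove this for two-layer SGD solutions and for deep networks with independent neurons. In the deep case their sufficient width is a tower that depends on the input dimension, and their lower bound concerns the cost of matching neurons. We know of no earlier dimension-free connectivity theorem for all spectrally bounded deep networks, and of no tower-type lower bound valid for all paths.

Wang et al. (2026) compress deep networks to a width exponential in the input dimension. El Cheairi et al. (2025) prune wide networks under assumptions on the scale of the weights. Closest to our Theorem 3 is the work of Vaintrob and Hänni (2026), who compress infinite-width Bayesian networks to a width polynomial in the dimension. They keep the leading feature directions and resample the others as Gaussian noise. We use the same decomposition, together with leverage-score sampling as in Suzuki et al. (2018). Our version holds at finite width, has no dependence on the dimension, and is uniform over a ball of parameters.

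Smoothing a function and then deconvolving Gaussian noise is a classical estimation technique (Lepski et al., 1999). Lou et al. (2025) convert signed kernels into approximate reductions between statistical models. Lemma A.2 is in that spirit, but it obtains exactly Gaussian output noise by allowing a random mean. The lower bound uses the degree bound for the collision problem (Aaronson and Shi, 2004; Ambainis, 2005; Kutin, 2005) and the duality between approximate degree and secret sharing (Bogdanov et al., 2016; Bun and Thaler, 2016). It also uses the Maiorana–McFarland construction of bent functions and Kashin's observation that random subspaces contain only spread-out vectors.

## 3 Compressibility and Connectivity for Arbitrary Networks

### 3.1 Setup

A network with $L\ge2$ hidden layers of width $N$ maps $x\in\mathbb R^d$ to
$$f_\theta(x)=\langle a,h^L\rangle_N+a_0,\qquad h^l=\sigma(z^l),\qquad z^l=W_lh^{l-1}+b_l,\qquad h^0=\sqrt N\,x. \tag{3.1}$$
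The risk is $\mathcal L(\theta)=\mathbb E\,\psi(f_\theta(x),y)$, where $(x,y)\sim\mathbb P$ and $\psi(\cdot,y)$ is nonnegative, convex and 1-Lipschitz. The law $\mathbb P$ may be a population or an empirical distribution. For $B\ge1$, let
$$\mathcal S(B)=\{\theta:\ \|a\|_N\le B,\ \ \|W_l\|_{\rm op}\le B\text{ for }2\le l\le L\}.$$
The first layer and the biases are unrestricted. Matrices with independent $\mathcal N(0,1/N)$ entries have operator norm close to 2, and this is the natural scale for feature learning (Yang and Hu, 2021).

**Definition 3.1 (Compressibility).** The parameter $\theta$ is $(n,\delta)$-compressible if $\|f_\theta-g\|_{\mathbb P}\le\delta$ for some network $g$ with the same depth and activation, arbitrary weights, and at most $n$ neurons per hidden layer. For $n=0$, the network $g$ is a constant.

**Definition 3.2 (Connectivity).** The parameters $\theta,\theta'$ are $\varepsilon$-connected if some continuous path joins them with $\mathcal L\le\max(\mathcal L(\theta),\mathcal L(\theta'))+\varepsilon$ throughout.

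### 3.2 Results for Bounded Activations

We make one assumption, which holds for $\tanh$, the logistic function and the clipped ReLU $\min(\max(u,0),1)$.

**(A1)** $\sigma$ is nondecreasing, nonconstant and 1-Lipschitz, and $|\sigma|\le1$.

**Theorem 1 (Upper bound).** *Assume (A1) and $\log^{(L-1)}N\ge1$, and set $\varepsilon=(\log^{(L-1)}N)^{-1/20}$. For every $d$ and every $\mathbb P$:*

**(A)** *Each $\theta\in\mathcal S(B)$ is $(n,\,CLB^L\varepsilon)$-compressible with $n\le\min(2\varepsilon^2,\frac14)N$.*

**(B)** *Any $\theta,\theta'\in\mathcal S(B)$ are $CLB^L\varepsilon$-connected by a path of 9 line segments.*

**Theorem 2 (Lower bound).** *Let $\sigma$ be the clipped ReLU or the ReLU, and let $\psi(\hat y,y)=|\hat y-y|$. For every $L\ge2$ there is $c_L>0$ with the following property. For all sufficiently large $N$, there are a distribution $\mathbb P$ with $d=2N$ and parameters $\theta,\theta'\in\mathcal S(1)$ that are not $c_L(\log^{(L-1)}N)^{-7}$-connected.*

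The proofs are in Appendices A and B. For the clipped ReLU both theorems apply, so the worst barrier in $\mathcal S(1)$ is $(\log^{(L-1)}N)^{-\Theta(1)}$.

Taking $\theta'$ to be a near-minimizer over $\mathcal S(B)$ shows that every local minimum in this set can be escaped by climbing a vanishing amount. Along our path, the output stays close in $L^2(\mathbb P)$ to the segment between $f_\theta$ and $f_{\theta'}$. Hence (B) also holds for the root mean square error.

The idea behind Theorem 1 is to accept the noise caused by removing neurons and to control its law. We replace each neuron by a random unit that is constant with probability at least $1-\varepsilon^2$. The unit turns Gaussian noise on its input into larger, exactly Gaussian noise on its output, and it changes the underlying signal by only $O(\varepsilon)$. The noise level is exponentiated at each layer after the first, and the final average over $N$ coordinates removes it.

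In Theorem 2, the input contains two encodings of the label, and each endpoint reads one of them. At some point on any path, the first layer sees only part of each. Each encoding is a secret-sharing tree, of which one hidden layer decodes one level. Every level reduces exponentially what a partial view can reveal.

### 3.3 Extension to Unbounded Activations

**Corollary 3.3.** *Let $\sigma$ be the ReLU and $\log^{(L-1)}N\ge1$. Suppose that $\theta,\theta'\in\mathcal S(B)$ both satisfy $\mathbb E\,N^{-1}\sum_i(h^l_i)^4\le B^4$ for $1\le l\le L$. Then they are $CLB^{L+2}(\log^{(L-1)}N)^{-1/40}$-connected.*

The proof is in Appendix A.3.

## 4 Compressibility and Connectivity for SGD Solutions

### 4.1 Setup

We keep the model (3.1) and assume the following.

**(B1)** $\sigma$ is 1-Lipschitz and $|\sigma(0)|\le1$.

**(B2)** $\mathbb E\|x\|_2^2\le1$.

**(B3)** The matrices $G=(G_1,\dots,G_L)$ have independent $\mathcal N(0,1/N)$ entries, and $\mathbb P$ does not depend on them.

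For $R\ge1$, let $\mathcal T_G(R)$ be the set of parameters such that, for all $l$,
$$W_l=\gamma_lG_l+\Delta_l,\qquad \max\big(|\gamma_l|,\ \|\Delta_l\|_F,\ \|b_l\|_N,\ \|a\|_N\big)\le R .$$
The perturbations $\Delta_l$ may depend on $G$ in any way, and they are large enough to change the features by order one. The scalars $\gamma_l$ account for weight decay.

SGD in the maximal-update scaling (Yang and Hu, 2021) starts from $W_l=G_l$ and $\|b_l\|_N,\|a\|_N\le1$. With $\psi_j=\psi(f_\theta(x_j),y_j)$, step $j$ is
$$W_l\leftarrow(1-s_j\lambda)W_l-s_j\nabla_{W_l}\psi_j,\qquad v\leftarrow(1-s_j\lambda)v-s_jN\nabla_v\psi_j\quad(v=b_1,\dots,b_L,a).\tag{4.1}$$
Here $s_j,\lambda\ge0$, $s_j\lambda\le1$ and $\|x_j\|_2\le1$. Samples may be reused in any order, and $a_0$ may be updated in any way. At a kink of $\sigma$ or $\psi$, any derivative in $[-1,1]$ is allowed.

### 4.2 Results

**Theorem 3 (Gaussian initialization).** *Assume (B1)–(B3), fix $R\ge1$, and set $\varepsilon=N^{-1/(16L+6)}$. Let $G'$ also satisfy (B3). With probability at least $1-2(L+1)e^{-N/2}$:*

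**(A)** *Each $\theta\in\mathcal T_G(R)\cup\mathcal T_{G'}(R)$ is $(n,(CR)^{CL}\varepsilon)$-compressible with $n\le\min(\varepsilon^2,\frac12)N$.*

**(B)** *Any two parameters in this union are $(CR)^{CL}\varepsilon$-connected by a path of 9 line segments.*

**(C)** *If $|\sigma|\le1$ and $R=(3+T)^{2^L}$, the union contains every iterate of (4.1) from $G$ or $G'$ whose preceding steps satisfy $\min(\sum_js_j,\,1/\lambda)\le T$.*

The proof is in Appendix C. With weight decay we take $T=1/\lambda$. Any two iterates of the two runs, at any times, then have barrier at most
$$K(L,\lambda)\,N^{-1/(16L+6)}.$$
Without weight decay the constant is polynomial in the training time, so the barrier still vanishes for times up to a small power of $N$.

Unlike the multilayer theorem of Shevchenko and Mondelli (2020), this bound allows weights of order $1/\sqrt N$, trains all layers, and has no dependence on $d$. It also requires neither small steps nor a single pass over the data. Their exponent $1/2$ is better in the regime where their theorem applies.

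## 5 Discussion and Future Directions

Over-parameterization and training play different roles. Width together with a spectral bound already forces connectivity, but possibly only at enormous widths. Random initialization, followed by a bounded displacement, makes polynomial width enough.

Several points remain open. We determine the height of the tower but not the exponent of $\varepsilon$ at its top. The lower bound uses a piecewise linear activation and $d=2N$, and smooth activations or small dimensions may behave better. For the ReLU, we do not know whether the moment condition of Corollary 3.3 is needed. The exponent in Theorem 3 is unlikely to be optimal. Finally, our paths pass through networks with large weights, and it would be interesting to keep them in a spectral ball of bounded radius.

---

# Supplementary Material (Appendix)

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

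- A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\Pr(F>\mathbb EF+s)\le e^{-s^2/2}$.
- An $n\times M$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt M+s$ with probability at least $1-e^{-s^2/2}$.
- (Talagrand.) A convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $s$ with probability at most $4e^{-s^2/4}$.
- For $\delta\le1$, the unit ball and unit sphere of an $m$-dimensional normed space have $\delta$-nets of size at most $(3/\delta)^m$.

## A Proof of Theorem 1

We first reduce connectivity to compressibility.

**Lemma A.1.** *Let $\sigma$ be 1-Lipschitz. Suppose that $\theta,\theta'\in\mathcal S(B)$ are $(n,\delta)$-compressible with $n\le N/2$, and that both satisfy $\|h^l\|_{\mathbb P}\le H$ for $1\le l\le L$. Then they are $\varepsilon'$-connected by 9 segments, where $\varepsilon'=\delta+LB^LH\sqrt{2n/N}$.*

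*Proof.* Let $g,g'$ be the narrow networks. In layer $l$, let $S_l$ consist of the $n$ neurons with the smallest $\mathbb E(h_i^l)^2$ under $\theta$. Choose $S_l'$ in the same way under $\theta'$, from the complement of $S_l$. Each set contributes at most $2H^2n/N$ to the corresponding $\|h^l\|_{\mathbb P}^2$. Starting from $\theta$, follow four segments.

1. Shrink to zero the outgoing weights of all the sets $S_l$. Along this segment, the change $e_l$ of $h^l$ in $\|\cdot\|_{\mathbb P}$ satisfies $e_1=0$ and $e_{l+1}\le B(e_l+H\sqrt{2n/N})$. The output therefore changes by at most $LB^LH\sqrt{2n/N}$.
2. Move the incoming weights and biases of these neurons so that they form the hidden layers of $g$, with $S_l$ reading only $S_{l-1}$ (or the input). They feed neither the other neurons nor the output, so the output is unchanged.
3. Move $(a,a_0)$ to the output layer of $g$. The output moves linearly to $g$.
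4. The other neurons now have no effect on the output. Move their incoming weights and biases so that the sets $S'_l$ form the hidden layers of $g'$ and the remaining neurons receive zero.

The same procedure from $\theta'$ reaches the same hidden layers, with the output layer of $g'$. A ninth segment joins the two output layers. At all times the output is within $\varepsilon'$ in $\|\cdot\|_{\mathbb P}$ of a convex combination of $f_\theta$ and $f_{\theta'}$. The claim follows because $\psi$ is convex and 1-Lipschitz. ∎

### A.1 Part (A)

The next lemma constructs the random unit that replaces a neuron.

**Lemma A.2.** *Assume (A1). Let $0<\varepsilon\le1$, $\tau\ge\varepsilon$ and $\Lambda\ge C_1\varepsilon^{-4}\exp(C_1\tau^2/\varepsilon^2)$, where $C_1$ is a large absolute constant. There is a random triple $(\alpha,\beta,s)\in\mathbb R^3$ with $\Pr(\alpha\ne0)\le\varepsilon^2$ such that, for every $z\in\mathbb R$ and an independent standard Gaussian $Z$,*
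$$\beta+\alpha\,\mathbf 1\{z+\tau Z>s\}\ \sim\ \nu_z*\mathcal N(0,\Lambda^2),$$
*where $\nu_z$ is a probability measure with $\int(h-\sigma(z))^2\,\nu_z(dh)\le C\varepsilon^2$.*

*Proof.* **Deconvolution.** Fix an even probability density $\kappa$ whose Fourier transform is smooth and supported in $[-1,1]$, and let $\zeta\sim\kappa$. For instance, normalize the square of the Fourier transform of an even bump function on $[-\frac12,\frac12]$. Define a real Schwartz function $k$ by
$$\hat k(\xi)=\hat\kappa(\varepsilon\xi)\,e^{\tau^2\xi^2/2}.$$
Then $\int k=1$, and $k*\mathcal N(0,\tau^2)$ is the law of $\varepsilon\zeta$. Rescaling to $\varepsilon=1$ and using $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)$ gives $1\le\|k\|_1\le Ce^{\tau^2/\varepsilon^2}$. For large $C_1$ we thus have $\sqrt\Lambda\ge100\|k\|_1/\varepsilon^2$.

Let $\varphi$ be the density of $\mathcal N(0,\Lambda^2)$, let $p=\varepsilon^2/\Lambda^2$, and put $\sigma_\pm=\sigma(\pm\infty)$. Define
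$$q_y(o)=(1-p)\int k(u)\,\varphi\big(o-\sigma(y+u)\big)\,du+\frac p2\big(\varphi(o-\Lambda)+\varphi(o+\Lambda)\big).$$
Then $\mathbb E\,q_{z+\tau Z}$ is the density of $\nu_z*\mathcal N(0,\Lambda^2)$, where
$$\nu_z=(1-p)\,\mathrm{Law}\big(\sigma(z+\varepsilon\zeta)\big)+\tfrac p2(\delta_\Lambda+\delta_{-\Lambda}).$$
The second moment of $\nu_z$ about $\sigma(z)$ is at most $\varepsilon^2\mathbb E\zeta^2+p(\Lambda^2+1)\le C\varepsilon^2$. It remains to find a triple for which $\beta+\alpha\mathbf 1\{y>s\}$ has density $q_y$ for every $y$.

**Domination.** Put $D(s,o)=\partial_sq_s(o)$. Then $q_y=q_*+\int_{-\infty}^yD(s,\cdot)\,ds$, where
$$q_*(o)=(1-p)\varphi(o-\sigma_-)+\tfrac p2\big(\varphi(o-\Lambda)+\varphi(o+\Lambda)\big)$$
is a probability density. Also $\int D(s,o)\,do=0$. We claim that
$$\int|D(s,o)|\,ds\le\varepsilon^2q_*(o)\qquad\text{for all }o.\tag{A.1}$$
Let $r=|o|/\Lambda$. For $|h|\le1$ we have $e^{-r/\Lambda-1/2}\le\varphi(o-h)/\varphi(o)\le e^{r/\Lambda}$. Since $\sigma$ is monotone,
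$$\int|D(s,o)|\,ds\le\|k\|_1\int_{-1}^1|\varphi'(o-h)|\,dh\le\varepsilon^2\varphi(o)\,\frac{(r+1)e^{r/\Lambda}}{50\sqrt\Lambda},$$
while
$$q_*(o)\ge\varphi(o)\,\frac{e^{-r/\Lambda}+pe^r}{4}.$$
If $r\le\sqrt\Lambda$, the first fraction is below $1/20$ and the second is above $1/5$. If $r\ge\sqrt\Lambda\ge100$, then $p\ge\Lambda^{-5/2}\ge r^{-5}$, and the first fraction is at most $re^{r/2}/4\le r^{-5}e^r/4$. This proves (A.1).

**The triple.** Write $D=D_+-D_-$ and $m(s)=\int D_+(s,o)\,do=\int D_-(s,o)\,do$. By (A.1), $\int m\le\varepsilon^2$. Draw $(s,o_-,o_+)$ from the sub-probability density $D_-(s,o_-)D_+(s,o_+)/m(s)$, taken to be zero where $m(s)=0$. Set $\beta=o_-$ and $\alpha=o_+-o_-$. With the remaining probability $1-\int m$, set $\alpha=s=0$ and draw $\beta$ from the sub-probability density $q_*-\int D_-\,ds$, which is nonnegative by (A.1). The density of $\beta+\alpha\mathbf 1\{y>s\}$ is then
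$$q_*-\int D_-\,ds+\int_{s\ge y}D_-\,ds+\int_{s<y}D_+\,ds=q_y.\qquad∎$$

*Proof of Theorem 1, part (A).* Let $C_0$ be a large absolute constant. If $\varepsilon>1/(C_0B)$, the constant network $a_0$ has error at most $B\le C_0B^2\varepsilon$, and we are done. Otherwise set
$$\tau_1=\varepsilon,\qquad\Lambda_1=\varepsilon^{-5},\qquad\tau_{l+1}=B\Lambda_l,\qquad\Lambda_{l+1}=\exp(\Lambda_l^3).$$
Each pair $(\tau_l,\Lambda_l)$ satisfies the hypothesis of Lemma A.2, since $C_1B^2/\varepsilon^2\le\Lambda_l/2$. Moreover $\Lambda_{l+1}^4\le\exp(\Lambda_l^4)$, so
$$\Lambda_L^4\le\exp^{(L-1)}(\varepsilon^{-20})=N.\tag{A.2}$$

For each neuron $(l,i)$, draw an independent triple from Lemma A.2 with parameters $(\tau_l,\Lambda_l)$. Independently, draw $\xi^1\sim\mathcal N(0,\tau_1^2I)$ and, for $l\ge2$,
$$\xi^l\sim\mathcal N\big(0,\ \Lambda_{l-1}^2(B^2I-W_lW_l^{\mathsf T})\big).$$
None of these variables depends on $x$. With $o^0=h^0$, define the threshold network
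$$y^l=W_lo^{l-1}+b_l+\xi^l,\qquad o_i^l=\beta_i^l+\alpha_i^l\mathbf 1\{y_i^l>s_i^l\},\qquad g=\langle a,o^L\rangle_N+a_0.$$

Fix $x$. We show by induction that
$$y^l\overset d=\hat z^l+\tau_lZ,\qquad o^l\overset d=\hat h^l+\Lambda_lZ,$$
where in each expression $Z$ is a standard Gaussian vector independent of the first term. The first identity holds for $l=1$ with $\hat z^1=z^1$. Given the first identity, condition on $\hat z^l$ and apply Lemma A.2 to the independent coordinates. This gives the second identity, with $\mathbb E\|\hat h^l-\sigma(\hat z^l)\|_N^2\le C\varepsilon^2$. The covariance of $\xi^{l+1}$ then gives the first identity at layer $l+1$, with $\hat z^{l+1}=W_{l+1}\hat h^l+b_{l+1}$.

The errors $e_l=(\mathbb E\|\hat h^l-h^l\|_N^2)^{1/2}$ satisfy $e_l\le C\varepsilon+Be_{l-1}$ with $e_0=0$. By (A.2),
$$\big(\mathbb E(g(x)-f_\theta(x))^2\big)^{1/2}\le Be_L+B\Lambda_L/\sqrt N\le CLB^L\varepsilon.$$
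By Fubini's theorem and Markov's inequality, $\|g-f_\theta\|_{\mathbb P}\le2CLB^L\varepsilon$ with probability at least $3/4$.

Units with $\alpha^l_i=0$ are constant and can be absorbed into the next bias. By Chebyshev's inequality, a given layer has more than $2\varepsilon^2N$ other units with probability at most $1/(\varepsilon^2N)\le1/(2L)$. Also, $y_i^l$ has a density and is independent of $s_i^l$, so almost surely there are no ties $y_i^l=s_i^l$ for $\mathbb P$-almost every $x$. Fix a realization with small error, few nonconstant units and no ties.

Finally, replace each $\mathbf 1\{u>0\}$ by $(\sigma(Ku)-\sigma_-)/(\sigma_+-\sigma_-)$. This gives a network with activation $\sigma$. As $K\to\infty$, its output converges to $g$ boundedly and almost everywhere, by induction over the layers. A large $K$ completes the proof. ∎

### A.2 Part (B)

Combine part (A) with Lemma A.1, taking $H=1$. ∎

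### A.3 Proof of Corollary 3.3

Let $\varepsilon$ be as in Theorem 1, and clip the ReLU at height $K=\varepsilon^{-1/2}$. Since $(h-K)_+^2\le h^4/K^2$, each layer adds an error of at most $B^2/K$. The output changes by at most $LB^{L+2}/K$. The result is $K$ times a clipped-ReLU network in $\mathcal S(B)$, obtained by dividing $W_1$ and all biases by $K$.

Theorem 1(A) compresses it with error $CKLB^L\varepsilon$. A clipped ReLU is a difference of two ReLUs, so the compressed network is a ReLU network of width at most $\min(4\varepsilon^2,\frac12)N$. Apply Lemma A.1 with $H=B$. ∎

## B Proof of Theorem 2

### B.1 Two lemmas

We use the following theorem (Aaronson and Shi, 2004; for equal domain and range, Ambainis, 2005, and Kutin, 2005). *Let $m$ be even, and let $P$ be a polynomial in the indicators $\mathbf 1\{\pi(j)=i\}$ of a map $\pi:[m]\to[m]$. If $0\le P\le1$ on all maps, $P\ge2/3$ on bijections and $P\le1/3$ on two-to-one maps, then $\deg P\ge cm^{1/3}$.* We need its dual form.

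**Lemma B.1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for every even $m$, there are laws $\mu_+,\mu_-$ on maps $[m]\to[m]$ with these properties. They have the same marginals on every set of at most $k=\lfloor c_\eta m^{1/3}\rfloor$ arguments. Moreover, $\mu_+$ gives mass at least $1-\eta$ to bijections, and $\mu_-$ gives mass at least $1-\eta$ to two-to-one maps.*

*Proof.* Let $I_+$ and $I_-$ be the indicators of "not bijective" and "not two-to-one". By linear programming duality, the minimum of $\mathbb E_{\mu_+}I_++\mathbb E_{\mu_-}I_-$ under the marginal constraints is
$$\max_{\deg P\le k}\big[\min(I_++P)+\min(I_--P)\big].$$
Suppose this exceeds $\eta$, and shift $P$ so that the second minimum is zero. Then $|P|\le1$ everywhere, $P\ge\eta$ on bijections, and $P\le0$ on two-to-one maps. Compose $P$ with a univariate polynomial of degree $C_\eta$ that maps $[-1,1]$ into $[0,1]$, $[-1,0]$ into $[0,\frac13]$, and $[\eta,1]$ into $[\frac23,1]$. For small $c_\eta$, this contradicts the degree bound. ∎

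The second lemma shows that the input directions missed by the first layer produce nondegenerate noise.

**Lemma B.2.** *There are absolute constants $c_0,c_2\in(0,\frac14)$ such that, for large $n$ and $M\le2c_0n$, some $U\in\mathbb R^{M\times n}$ with orthonormal rows has the following property. Let $\bar U=\operatorname{diag}(U,U)$, and let $Q$ be any orthogonal projection on $\mathbb R^{2n}$ whose two diagonal $n\times n$ blocks each have trace at least $n/3$. If $s$ is uniform on $\{0,1\}^{2n}$ and $D_s=\operatorname{diag}(s)$, then with probability at least $7/8$,*
$$\bar UD_sQD_s\bar U^{\mathsf T}\succeq c_2^2I.\tag{B.1}$$

*Proof.* Let $\Gamma$ be an $n\times M$ standard Gaussian matrix and $c_1$ a small constant. For a fixed unit vector $e$, the probability that at least $n/20$ coordinates of $\Gamma e$ have modulus at most $6c_1$ is at most $2^n(6c_1)^{n/20}\le e^{-n}$. Take a union bound over a $c_1/5$-net, with $c_0$ small, and require $\|\Gamma\|_{\rm op}\le3\sqrt n$. Passing from a unit vector to its net point changes at most $n/25$ coordinates by more than $3c_1$.

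Hence, for some $\Gamma$, every unit vector in its range has at least $0.9n$ coordinates of modulus at least $c_1/\sqrt n$. At least $0.8n$ coordinates then have modulus in $[c_1/\sqrt n,10/\sqrt n]$. Let the rows of $U$ be an orthonormal basis of this range.

Fix a unit vector $e\in\mathbb R^{2M}$ and put $w=\bar U^{\mathsf T}e$. One half of $w$ has squared norm at least $1/2$. It contains a set $J$ of at least $0.8n$ coordinates with $c_1^2/(2n)\le w_i^2\le100/n$. Condition on $s$ outside $J$. The function $F=\|QD_sw\|_2$ is convex and $10/\sqrt n$-Lipschitz in $s_J$, and
$$\mathbb EF^2\ge\frac14\sum_{i\in J}Q_{ii}w_i^2\ge\frac{c_1^2}{8n}\Big(\frac n3-\frac n5\Big)=\frac{c_1^2}{60}.$$
By Talagrand's inequality, the median of $F$ is at least $c_1/8-C/\sqrt n$, and $\Pr(F\le c_1/10)\le4e^{-cn}$. A union bound over a $c_1/20$-net of vectors $e$, with $c_0$ small, gives (B.1) with $c_2=c_1/20$. ∎

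### B.2 The data distribution

In the rest of this appendix, constants may depend on $L$, and $N$ is large. Put $t=\log^{(L-1)}N$ and $\eta=(24L\,8^{L-1})^{-2}$.

Set $q_{L-1}=1/(16N)$. For $j=L-1,\dots,1$, let $m_j$ be the least power of two with $\exp(-c_\eta m_j^{1/3})\le q_j$, and set $q_{j-1}=1/(em_j^2)$ and $k_j=\lfloor c_\eta m_j^{1/3}\rfloor$. By induction, $m_j\le C(\log^{(L-j)}N)^3$. Hence
$$q_0\ge ct^{-6},\qquad M_0:=\prod_jm_j^2=o(N).$$
Let $M$ be the largest multiple of $M_0$ not exceeding $c_0N$. Put $n=N-M$, and take $U$ from Lemma B.2.

For $m$ a power of two, identify $[m]$ with $\mathbb F_2^{\log_2m}$. Encode a map $\pi:[m]\to[m]$ by the $m^2$ signs
$$\omega_\pi(i,j)=(-1)^{i\cdot\pi(j)}.$$

Let $Y$ be a uniform sign. A *sharing tree* has its root at level $L-1$, carrying $Y$. A node at level $j\ge1$ has $m_j^2$ children. According to its sign, it draws $\pi$ from $\mu_+$ or $\mu_-$ with $m=m_j$, using fresh randomness, and gives its children the signs $\omega_\pi$. Take $2M/M_0$ trees, independent given $Y$. Divide them into two equal groups, with leaf vectors $\omega^A,\omega^B\in\{\pm1\}^M$, and write $\omega=(\omega^A,\omega^B)$.

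Independently, let $s$ be uniform on $\{0,1\}^{2n}$ and $g\sim\mathcal N(0,I_{2n})$. With $\kappa=t^{-1/2}$ and $\delta=c_2q_0$, set
$$u=s-\tfrac12+\kappa g,\qquad w=D_s(\tfrac12+\kappa g)-\tfrac14,\qquad v=\tfrac12+\kappa(\kappa\delta\,\omega+\bar Uw).$$
Split $u=(u^A,u^B)$ and $v=(v^A,v^B)$ into halves. The input and label are
$$x=(u,v)/\sqrt N\in\mathbb R^{2N},\qquad y=\rho Y,$$
where $\rho_j=8^{-j}\kappa^2\delta/2$ and $\rho=(M/N)\rho_{L-1}\ge ct^{-7}$.

### B.3 The endpoints

We construct $\theta$ from group $A$. The same construction on group $B$ gives $\theta'$.

The first layer computes $\sigma(u^A)$ and $\sigma(v^A)$, using $n+M=N$ neurons. Define
$$r^0=\tfrac12\Big(\sigma(v^A)-\tfrac12-\kappa U\big(\sigma(u^A)-\tfrac14\big)\Big)\in\mathbb R^M.$$
We have $\sigma(u_i)-\frac14=w_i$ unless $|g_i|>1/(2\kappa)$, and $\sigma(v_i)=v_i$ unless $|(\bar Uw)_i|>1/(2\kappa)-1$. The $w_i$ are independent, centered and uniformly sub-Gaussian, so the coordinates of $\bar Uw$ are uniformly sub-Gaussian. Since $n/M\le C$,
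$$\big(\mathbb E\|r^0-\rho_0\omega^A\|_2^2/M\big)^{1/2}\le Ce^{-ct}.\tag{B.2}$$

Each further layer decodes one level of the trees. Let $H$ be the orthogonal Walsh–Hadamard matrix on $\mathbb R^{m^2}$. Then
$$(H\omega_\pi)(i',j')=\sum_{j:\,\pi(j)=i'}(-1)^{j\cdot j'}.$$
The entries have mean $1/m$. If $\pi$ is bijective or two-to-one, they lie in $[-2,2]$, and their mean modulus is $1$ or $1/2$ respectively. In these two cases, for $0\le\varrho\le1/2$,
$$\operatorname{mean}\sigma(\varrho H\omega_\pi)-\varrho\Big(\frac38+\frac1{2m}\Big)=\pm\frac\varrho8,\tag{B.3}$$
with the plus sign for bijections. For arbitrary $\pi$, the left side is within $3\varrho$ of either value, because $|\sigma(z)|\le|z|$ and $H$ is orthogonal.

Index the $M$ leaves by a tree and a tuple $(i_1,\dots,i_{L-1})$, where $i_j$ records which child of the level-$j$ ancestor leads to the leaf. Let $H_j$ apply $H$ along the index $i_j$, and let $E_j$ replace each entry by its average over $i_j$. Define
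$$r^j=E_j\sigma(H_jr^{j-1})-\rho_{j-1}\Big(\frac38+\frac1{2m_j}\Big),\qquad f_\theta=\frac1N\sum_{i=1}^Mr_i^{L-1}.$$
Hidden layer $j+1$ consists of $\sigma(H_jr^{j-1})$, padded with zero neurons. Its weight matrix is $\frac12H_1[-\kappa U,\ I]$ for $j=1$ and $H_jE_{j-1}$ for $j\ge2$. The output vector has entries in $\{0,1\}$. Thus $\theta\in\mathcal S(1)$.

Let $\omega^j\in\{\pm1\}^M$ list the signs of the level-$j$ ancestors. The map $r^{j-1}\mapsto r^j$ is 1-Lipschitz. By (B.3), it sends $\rho_{j-1}\omega^{j-1}$ to $\rho_j\omega^j$, except that each coordinate has an error of at most $3\rho_0$ with probability at most $\eta$. Together with (B.2), this gives
$$\big(\mathbb E\|r^{L-1}-\rho_{L-1}Y\|_2^2/M\big)^{1/2}\le Ce^{-ct}+3L\rho_0\sqrt\eta\le\rho_{L-1}/4.$$
Therefore
$$\mathcal L(\theta),\ \mathcal L(\theta')\le\rho/4.\tag{B.4}$$

### B.4 Every path loses the label

**A balanced point.** Consider a continuous path from $\theta$ to $\theta'$. At each point, let $V$ be the $N\times2n$ block of $W_1$ acting on $u$, and let $Q$ project onto $\ker V$. Let $\phi_A,\phi_B$ be the traces of the diagonal blocks of $I-Q$. They are lower semicontinuous along the path, because $I-Q$ is the increasing limit of $V^{\mathsf T}V(V^{\mathsf T}V+\epsilon I)^{-1}$ as $\epsilon\downarrow0$.

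We have $\phi_A+\phi_B\le N<4n/3$. So the open sets $\{\phi_A>2n/3\}$ and $\{\phi_B>2n/3\}$ are disjoint, and each contains one endpoint. Some point of the path lies in neither. Fix this point. Its projection $Q$ is deterministic and satisfies the hypothesis of Lemma B.2.

**Reduction to erasures.** The output at this point is a function of $s$, $(I-Q)g$ and $v$. Given the first two, $v$ is determined by
$$\Upsilon=\delta\omega+\bar UD_sQg.$$
The vector $Qg$ is independent of $(Y,\omega,s,(I-Q)g)$. If $s$ satisfies (B.1), then $\Upsilon$ has the law of $\delta\omega+c_2Z$ plus further independent Gaussian noise, with $Z$ standard Gaussian.

The laws $\mathcal N(\pm\delta,c_2^2)$ have total variation distance at most $\delta/c_2=q_0$. They can therefore be written as $(1-q_0)\nu_0+q_0\nu_\pm$ for probability measures $\nu_0,\nu_\pm$. Consequently, for such $s$, the output can be simulated from independent randomness and a view in which each leaf is revealed independently with probability $q_0$.

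**The view hides the label.** Call a leaf *exposed* if it is revealed. Call a level-$j$ node exposed if more than $k_j$ of its children are exposed. By induction, a level-$j$ node is exposed with probability at most
$$(m_j^2q_{j-1})^{k_j+1}=e^{-(k_j+1)}\le q_j.$$
So the probability that some root is exposed is at most $2Nq_{L-1}=1/8$.

Fix the set of revealed leaves. We claim that the revealed values below an unexposed node have a law that does not depend on the node's sign. This is clear for a leaf. For an internal node, the subtrees are independent given the children's signs, and by induction only the signs of exposed children affect their law. There are at most $k_j$ such signs, and each depends on one value of $\pi$. By Lemma B.1, their joint law is the same under $\mu_+$ and $\mu_-$. This proves the claim.

With probability at least $3/4$, (B.1) holds and no root is exposed. This event is independent of $Y$, and conditionally on it the output is independent of $Y$. Since $\frac12(|f-\rho|+|f+\rho|)\ge\rho$ for every $f$, the risk at the balanced point is at least $3\rho/4$. By (B.4), the barrier is at least $\rho/2\ge ct^{-7}$. ∎

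## C Proof of Theorem 3

### C.1 Part (A)

We prove the claim for $G$ with failure probability at most $(L+1)e^{-N/2}$. The same argument applies to $G'$. Here $K$ denotes any quantity bounded by $(CR)^{CL}$.

With probability at least $1-Le^{-N/2}$,
$$\|G_1h^0\|_{\mathbb P}\le3,\qquad\|G_l\|_{\rm op}\le3\quad(l\ge2).\tag{C.1}$$
The first bound follows from Gaussian concentration, since its left side has mean at most 1 and is 1-Lipschitz in $G_1$. On this event, $\mathcal T_G(R)\subset\mathcal S(4R)$ and $\|h^l\|_{\mathbb P}\le(6R)^l$ throughout $\mathcal T_G(R)$.

If $N<144$, a constant network suffices. Otherwise put $k=\lfloor(N/144)^{1/(8L+3)}\rfloor$ and $r_l=k^{4(L-l)}$. We will use the following fact. If the range of an orthogonal projection $\Pi$ contains the top $r$ eigenvectors of $\mathbb E\,hh^{\mathsf T}$ (all of them, if there are fewer), then for every matrix $A$,
$$\|A(I-\Pi)h\|_{\mathbb P}\le\|A\|_F\,\|h\|_{\mathbb P}/\sqrt r.\tag{C.2}$$
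Indeed, each remaining eigenvalue is at most $1/r$ times the trace.

**Step 1: a deterministic net.** For $l\ge2$, replace $\Delta_l$ by its best rank-$k$ approximation, at a cost of $R/\sqrt k$ in operator norm. Project the rows of $\Delta_1$ onto the top $k$ eigenvectors of $\mathbb E\,xx^{\mathsf T}$. By (C.2), this changes $z^1$ by at most $R/\sqrt k$.

Now round $(\gamma_l,\Delta_l,b_l)_l$ to a net of these truncated parameters, of mesh $R/\sqrt k$ in the norms defining $\mathcal T_G(R)$. A rank-$k$ matrix is a product of two factors with $Nk$ entries each, one bounded by $R$ in Frobenius norm and the other by 1 in operator norm. So the net can be chosen of size $\exp(CLNk^2)$, independently of $G$. On (C.1), these changes move $f_\theta$ by at most $K/\sqrt k$. It suffices to compress the net points, with arbitrary admissible output layers.

**Step 2: a low-dimensional recursion.** Fix a net point. For $0\le l<L$, let $\Pi_l$ project onto the span of the rows of $\Delta_{l+1}$ and the top $r_l$ eigenvectors of $\mathbb E\,h^l(h^l)^{\mathsf T}$. Let $\Pi_L$ project onto the span of $a$. Each $\Pi_l$ has rank at most $2r_l$. Put
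$$p^l=\Pi_lh^l,\qquad u^l=h^l-p^l,\qquad t^l=\|u^l\|_N.$$
Then $z^l=W_lp^{l-1}+b_l+\gamma_lG_lu^{l-1}$. We call $(p^l,t^l)$ the *state* of layer $l$, with norm $\|p\|_N+|t|$.

Given a state $(p,t)$, let $X=\sigma(W_lp+b_l+\gamma_ltZ)$ with $Z\sim\mathcal N(0,I_N)$, and define
$$F_l(p,t)=\Big(\Pi_l\mathbb E_ZX,\ \big(\mathbb E_Z\|X-\Pi_l\mathbb E_ZX\|_N^2\big)^{1/2}\Big).$$
The map $X\mapsto\Pi_l\mathbb E_ZX$ is an orthogonal projection in $L^2$. Hence $F_l$ is $CR$-Lipschitz for $l\ge2$. We claim that on (C.1), outside an event of probability $e^{-N}$, all net points and all layers satisfy
$$\big\|(p^l,t^l)-F_l(p^{l-1},t^{l-1})\big\|_{L^2(\mathbb P)}\le K/\sqrt k.\tag{C.3}$$

Condition on $G_1,\dots,G_{l-1}$ and $G_l\Pi_{l-1}$. This fixes $u^{l-1}$ and $W_lp^{l-1}$, and we may assume $\|h^{l-1}\|_{\mathbb P}\le K$. In the term $G_lu^{l-1}$, the matrix $G_l$ may be replaced by a fresh copy. So, for each $x$, the vector $h^l$ has the law of $X$ evaluated at the state $(p^{l-1},t^{l-1})$. For a fixed $e$ with $\|e\|_N\le1$, consider
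$$\big\|\langle e,h^l-\mathbb E_ZX\rangle_N\big\|_{\mathbb P}\qquad\text{and}\qquad\Big\|\,\|h^l\|_N-(\mathbb E_Z\|X\|_N^2)^{1/2}\Big\|_{\mathbb P}.\tag{C.4}$$
Both have mean at most $K/\sqrt N$, by the Gaussian variance bound applied for each $x$. For the second we also use $\mathbb E(S-\sqrt{\mathbb ES^2})^2\le2\operatorname{Var}S$ for $S\ge0$. By (C.2), both are $K/\sqrt{r_{l-1}}$-Lipschitz functions of the fresh matrix in Frobenius norm.

The entries of that matrix have variance $1/N$, and $r_{l-1}\le N$. Thus, outside probability $\exp(-C'LNk^2)$, both quantities are at most
$$Kk/\sqrt{r_{l-1}}=K/(k\sqrt{r_l}),$$
where $C'$ is an absolute constant as large as we wish. Take a union bound over the layers, the net of Step 1 and a $\frac12$-net of vectors $e$. The first quantity in (C.4) is a seminorm in $e$, so its bound extends to all $e$ at the cost of a factor 2.

Summing squares over an orthonormal basis of the range of $\Pi_l$ gives $\|p^l-\Pi_l\mathbb E_ZX\|_{\mathbb P}\le K/k$. If $\bar t$ is the second component of $F_l(p^{l-1},t^{l-1})$, then
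$$(t^l)^2=\|h^l\|_N^2-\|p^l\|_N^2,\qquad\bar t^{\,2}=\mathbb E_Z\|X\|_N^2-\|\Pi_l\mathbb E_ZX\|_N^2.$$
By Cauchy–Schwarz, $\mathbb E(t^l-\bar t)^2\le\mathbb E|(t^l)^2-\bar t^{\,2}|\le K/k$. This proves (C.3).

**Step 3: a narrow network follows the recursion.** Put $D=6k^{4L}$ and $m=(kD)^2$. We build a random network with $2m$ neurons per layer. Layer $l$ provides two linear functions of its activations: a vector $\tilde p^l$ in the range of $\Pi_l$, and a vector $\tilde u^l$. Its state is $(\tilde p^l,\tilde t^l)$ with $\tilde t^l=\|\tilde u^l\|_2$. Start with $\tilde p^0=p^0$ and $\tilde u^0=u^0/\sqrt N$.

At layer $l$, let $\mathcal V$ be spanned by the all-ones vector, $b_l$, and the ranges of $W_l\Pi_{l-1}$ and $\Pi_l$. Then $\dim\mathcal V\le D$. Let $P_{\mathcal V}$ be the orthogonal projection onto it, and put $\pi_i=(P_{\mathcal V})_{ii}/\dim\mathcal V>0$. This probability vector satisfies
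$$(\Pi_l)_{ii}\le D\pi_i,\qquad v_i^2\le DN\pi_i\|v\|_N^2\quad(v\in\mathcal V).\tag{C.5}$$
Draw independent indices $i_1,\dots,i_{2m}\sim\pi$ and standard Gaussian vectors $g_1,\dots,g_{2m}$. With $\mu=W_l\tilde p^{l-1}+b_l\in\mathcal V$, the neurons of the layer are
$$\tilde h_j=\sigma\big(\mu_{i_j}+\gamma_l\,g_j\cdot\tilde u^{l-1}\big).$$
Writing $\mathbf e_i$ for the standard basis vectors, set
$$\tilde p^l=\frac1m\sum_{j\le m}\frac{\tilde h_j}{\pi_{i_j}}\Pi_l\mathbf e_{i_j},\qquad\tilde u^l_j=\frac{\tilde h_j-\tilde p^l_{i_j}}{\sqrt{mN\pi_{i_j}}}\quad(m<j\le2m).$$

Condition on $x$ and the earlier layers. Evaluate $X$ at $(\tilde p^{l-1},\tilde t^{l-1})$, and put $S=1+\|\mu\|_N+R\tilde t^{l-1}$. The mean of $\tilde p^l$ is $\Pi_l\mathbb E_ZX$. By (C.5), its variance in $\|\cdot\|_N$ is at most $DS^2/m$.

Condition also on $\tilde p^l$. Then $(\tilde t^l)^2$ is an average of $m$ independent terms with mean $\mathbb E_Z\|X-\tilde p^l\|_N^2$. By (C.5), each term has $L^2$ norm at most $CD(S^2+\|\tilde p^l\|_N^2)$. Using $(\sqrt v-\sqrt{v'})^2\le|v-v'|$ and $D/\sqrt m=1/k$, we obtain
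$$\mathbb E\Big(\tilde t^l-\big(\mathbb E_Z\|X-\tilde p^l\|_N^2\big)^{1/2}\Big)^2\le C\big(S^2+\|\tilde p^l\|_N^2\big)/k.$$
Average over $\tilde p^l$ and use the triangle inequality. The new state is then within $CS/\sqrt k$ of $F_l(\tilde p^{l-1},\tilde t^{l-1})$ in root mean square.

Let $E_l$ be the root mean square distance between the true and simulated states, over $x$ and the sampling. Then $E_0=0$, and the root mean square of $S$ is at most $K+CRE_{l-1}$. For $l=1$ this uses $\|G_1p^0\|_{\mathbb P}\le\|G_1h^0\|_{\mathbb P}$, which holds because $\Pi_0$ commutes with $\mathbb E\,xx^{\mathsf T}$. By (C.3),
$$E_l\le CR\,E_{l-1}+K/\sqrt k,$$
so $E_L\le K/\sqrt k$.

Since $f_\theta=\langle a,p^L\rangle_N+a_0$, some realization of $\langle a,\tilde p^L\rangle_N+a_0$ has error at most $K/\sqrt k\le(CR)^{CL}\varepsilon$. Its width is $2m=72k^{8L+2}\le\min(\varepsilon^2,\frac12)N$. ∎

### C.2 Part (B)

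Combine part (A) with Lemma A.1, taking $B=4R$ and $H=(6R)^L$. ∎

### C.3 Part (C)

Unroll (4.1). Each parameter equals its initial value times $\prod_j(1-s_j\lambda)\in[0,1]$, minus a combination of past gradients with total weight
$$\sum_js_j\prod_{i>j}(1-s_i\lambda)\le\min\Big(\sum_js_j,\frac1\lambda\Big)\le T.$$
Since $\|h^l\|_N\le1$ for all $l$, backpropagation gives
$$\|N\nabla_a\psi_j\|_N\le1,\qquad\max\big(\|\nabla_{W_l}\psi_j\|_F,\ \|N\nabla_{b_l}\psi_j\|_N\big)\le\|a\|_N\prod_{i>l}\|W_i\|_{\rm op}.$$

Put $A=3+T$, $M_L=A$ and $M_{l-1}=AM_l^2$. We show by downward induction that the last product is at most $M_l$ along the run. For $l=L$, we have $\|a\|_N\le1+T\le A$. If the bound holds for $l$, then $\|\Delta_l\|_F$ and $\|b_l\|_N$ are at most $1+TM_l\le AM_l$. For $l\ge2$, (C.1) gives $\|W_l\|_{\rm op}\le3+TM_l\le AM_l$, which yields the bound for $l-1$.

All the norms that define $\mathcal T_G(R)$ are therefore at most $AM_1=A^{2^L}=R$. ∎
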